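# Sharp PAC-Bayesian Certificates for the Mean Closed-Loop Response

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian control certifies a distribution over closed-loop responses but deploys its mean. For quadratic costs and Gaussian disturbances, Herceg (2026) bounds the randomized generalization gap by a term of order $\sqrt{C_\rho\,\mathrm{KL}/n}$, where $C_\rho$ is the average closed-loop sensitivity and $n$ is the number of trajectories. Deploying the mean adds a curvature mismatch, which is controlled by covariance estimation. We ask whether sensitivity and KL divergence alone can certify the mean. They can, at the dimension-free rate

$$\sqrt{C_\rho}\left(\sqrt{\mathrm{KL}/n}+\mathrm{KL}^{3/4}/n\right).$$

In the worst case over priors and horizons, this rate is optimal jointly in $n$ and KL for every stabilizable plant with a nonzero input matrix. At horizon $T$, deleting the mismatch costs a factor of order exactly $1+(T/n)^{1/6}$. Deleting it without compensation can produce a controller that is suboptimal by a constant factor. We also find the optimal rate for every higher moment of the sensitivity and show that no lower moment suffices. The square-root rate returns if the prior is Gaussian or if the sensitivity is partly empirical.

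## 1 Introduction

A controller fitted to a few disturbance trajectories needs a guarantee on new ones. PAC-Bayes theory gives such a guarantee for a controller drawn from a posterior distribution. Applications usually require a deterministic controller. In System Level Synthesis (SLS) [Wang et al., 2019] the feasible closed-loop responses form an affine space, so the posterior mean is feasible and can be deployed.

By convexity, averaging lowers both the population cost and the training cost. It may lower the training cost by more, and Herceg [2026] calls the difference the *curvature mismatch*. That work bounds it through the operator-norm error of the sample covariance. This error is large when the horizon exceeds the number of trajectories, which is the regime where regularization matters most.

This leads to our question: **how far can the mean response overfit, given only the sensitivity and the KL divergence of its posterior?** We answer it up to constant factors.

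**Related work.** Herceg [2026] builds on the PAC-Bayes-Chernoff bound of Casado et al. [2024]. Jensen's inequality also certifies a posterior mean, but it charges the whole empirical spread of the posterior [Alquier, 2021]. Lemire Paquin et al. [2026] bound the analogue of the mismatch for smooth Lipschitz losses and Gaussian posteriors. For Lipschitz losses of bounded scalar predictors, averaging preserves the square-root rate [Kakade et al., 2008]. Our lower bound shows that this fails for quadratic trajectory costs measured against their sensitivity.

We borrow the change of measure on pairs of hypotheses from the majority-vote literature [Lacasse et al., 2006; Masegosa et al., 2020]. Combined with the Hanson–Wright inequality, it gives the rate $\sqrt{\mathrm{KL}/n}+\mathrm{KL}/n$ under a *uniform* bound on the sensitivity. We need only its average, and we extend the square-root regime from $\mathrm{KL}\le n$ to $\mathrm{KL}\le n^2$.

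General bounds for suprema of Gaussian chaos [Krahmer et al., 2014; Adamczak et al., 2020; Bednorz et al., 2026] are two-sided, so they must contain a linear deviation term. Oliveira [2016] exploits the lighter lower tail of positive quadratic forms. The forms that arise from pairs of responses are indefinite and do not have that lighter tail. Our proof uses the classical expansion of a chaos around a nearest typical point [Arcones and Giné, 1993]. The additional step is to give each response its own projected copy of the sample.

**Contributions.** (i) We prove a dimension-free certificate for the mean response with no mismatch term, valid for every prior and every $n\ge1$ (Theorem 2). (ii) We prove matching lower bounds using causal controllers for a fixed plant (Theorem 7). (iii) We show that ignoring the mismatch can harm the learned controller (Corollary 8). (iv) We recover the square-root rate for Gaussian priors (Theorem 9), and give a computable certificate with small constants that needs no covariance radius (Proposition 10).

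## 2 Setup and the mean-response gap

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|X\|_4=\|XX^\top\|_F^{1/2}$ for the Schatten 4-norm. Hölder's inequality gives $\|X^\top Y\|_F\le\|X\|_4\|Y\|_4$.

### 2.1 Quadratic SLS losses

Consider the system $\bar x_{t+1}=A\bar x_t+B\bar u_t+\bar w_t$ with cost

$$\sum_{t=0}^{T-1}\left(\bar x_t^\top Q\bar x_t+\bar u_t^\top R\bar u_t\right)+\bar x_T^\top P\bar x_T .$$

The disturbance trajectory is $w=(\bar x_0,\bar w_0,\dots,\bar w_{T-1})\in\mathbb R^d$, where $d=(T+1)n_x$. SLS parameterizes the feasible causal linear responses by $\alpha\in\mathbb R^p$, and the cost becomes

$$\ell(\alpha,w)=\|M(\alpha)w\|^2,\qquad M(\alpha)=M_0+\sum_{j=1}^p\alpha_jM_j .$$

As in the data-driven certificate of Herceg [2026], there is no affine offset, and the sample $S=(w_1,\dots,w_n)$ is i.i.d. $\mathcal N(0,\Sigma_w)$ with arbitrary $\Sigma_w$. Let $L$ and $\widehat L_S$ be the population and empirical risks. The *gap* and the *sensitivity* of a response are

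$$\Delta(\alpha)=L(\alpha)-\widehat L_S(\alpha),\qquad C(\alpha)=\|M(\alpha)\Sigma_wM(\alpha)^\top\|_F^2 .$$

Put $X(\alpha)=M(\alpha)\Sigma_w^{1/2}$, and write the sample as $\Sigma_w^{1/2}Z$ with $Z\in\mathbb R^{d\times n}$ standard Gaussian. Then

$$\Delta(\alpha)=\|X(\alpha)\|_F^2-\tfrac1n\|X(\alpha)Z\|_F^2,\qquad C(\alpha)=\|X(\alpha)\|_4^4,\qquad \operatorname{Var}\Delta(\alpha)=\tfrac2nC(\alpha).$$

Fix a data-independent prior $\pi$ and $\delta\in(0,1)$. Every posterior $\rho$ is assumed to have finite divergence and a finite mean $\mu_\rho$. Define

$$k_\rho=\mathrm{KL}(\rho\|\pi)+\log\tfrac2\delta,\qquad C_\rho=\mathbb E_\rho C(\alpha),\qquad s_q(\rho)=\big(\mathbb E_\rho C(\alpha)^{q/4}\big)^{2/q}.$$

Thus $s_4(\rho)=\sqrt{C_\rho}$, and $s_\infty(\rho)$ is the essential supremum of $\sqrt{C(\alpha)}$. For $n\ge2$, the certificate of Herceg [2026] is

$$\Delta(\mu_\rho)\le\underbrace{2\sqrt{\frac{C_\rho\,(\mathrm{KL}(\rho\|\pi)+\log(n/\delta))}{n-1}}}_{\mathrm{Comp}(\rho)}+\operatorname{tr}\big((\widehat G_S-G)\Sigma_\rho\big).\tag{1}$$

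Here $G$ and $\widehat G_S$ are the quadratic coefficients of $L$ and $\widehat L_S$, and $\Sigma_\rho$ is the posterior covariance. The last term is the curvature mismatch.

### 2.2 PAC-Bayes and Gaussian tools

We use four standard facts. Below, $g$ is a standard Gaussian vector.

- **(F1)** If $\mathbb E_Se^{f(\alpha,S)}\le a$ for every $\alpha$, then with probability at least $1-\delta$, all $\rho$ satisfy $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\pi)+\log(a/\delta)$ [Alquier, 2021].
- **(F2)** For $D\succeq0$, each of the events $\operatorname{tr}D-g^\top Dg>2\|D\|_F\sqrt t$ and $g^\top Dg-\operatorname{tr}D>2\|D\|_F\sqrt t+2\|D\|_{\rm op}t$ has probability at most $e^{-t}$ [Laurent and Massart, 2000].
- **(F3)** If a closed set has Gaussian measure at least $1/2$, the distance $\tau$ from $g$ to it satisfies $\mathbb P(\tau>t)\le e^{-t^2/2}$. Hence $\mathbb Ee^{\tau^2/4}\le2$ [Boucheron et al., 2013].
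- **(F4)** We have $\mathbb E\|\Lambda Z\|_{\rm op}\le\|\Lambda\|_F+\sqrt n\|\Lambda\|_{\rm op}$ [Halko et al., 2011, Proposition 10.1]. For $m\ge n$, all singular values of a standard Gaussian $m\times n$ matrix lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001].

By (F2), $f=n\Delta(\alpha)_+^2/(8C(\alpha))$ satisfies $\mathbb Ee^f\le2$, with $0/0=0$. Then (F1) and Cauchy–Schwarz give a version of the randomized certificate. With probability at least $1-\delta$, for all $\rho$,

$$\mathbb E_\rho\Delta(\alpha)\le\sqrt{8C_\rho k_\rho/n}.\tag{2}$$

## 3 Mean-response certificates without curvature mismatch

The gap $\Delta(\mu_\rho)$ is an average of indefinite quadratic forms indexed by pairs of responses. To limit their large deviations, we project the sample onto a set on which a given response has restricted gain.

### 3.1 The gain of a response on typical samples

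**Lemma 1 (Restricted gain).** *For every matrix $X$ with $d$ columns there is a matrix $\Lambda$ such that $\mathbb E\|\Lambda Z\|_{\rm op}\le5/2$ and, for all $H\in\mathbb R^{d\times n}$,*

$$\|XH\|_4^2\le\|X\|_4^2\left(n\|\Lambda H\|_{\rm op}^2+\|\Lambda H\|_{\rm op}\|H\|_F\right).$$

*Proof.* If $X=0$, take $\Lambda=0$. Otherwise let $\Gamma=X^\top X/\|X\|_4^2$, so that $\|\Gamma\|_F=1$. Let $\Pi$ project onto its leading $\min(n,d)$ eigenvectors, and set

$$\Lambda=n^{-1/2}\Pi+\Gamma(I-\Pi).$$

Then $\|\Lambda\|_F\le\sqrt2$ and $\|\Lambda\|_{\rm op}\le n^{-1/2}$, so (F4) bounds the expectation. Moreover,

$$\frac{\|XH\|_4^2}{\|X\|_4^2}=\|H^\top\Gamma H\|_F\le\|\Pi H\|_{\rm op}^2+\|H\|_F\|\Gamma(I-\Pi)H\|_{\rm op}.$$

Conclude with $\Pi H=\sqrt n\,\Pi\Lambda H$ and $\Gamma(I-\Pi)H=(I-\Pi)\Lambda H$. ∎

When $\|\Lambda H\|_{\rm op}$ is bounded, the output $\|XH\|_4$ grows only like the square root of $\|H\|_F$. This is the source of the exponent $3/4$.

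### 3.2 The certificate

For $q\in[4,\infty]$ let $\theta_q=(2q-2)/(3q-4)$, which decreases from $\theta_4=3/4$ to $\theta_\infty=2/3$. Define

$$\omega_q(n,k)=\begin{cases}k^{3/4}/n,&k\le n^4,\\ n^2(k/n^4)^{\theta_q},&k\ge n^4,\end{cases}\qquad\quad \Psi_q(n,k)=\sqrt{k/n}+\omega_q(n,k).$$

The dominant terms in the two extreme cases are as follows.

| Sensitivity | $k\le n^2$ | $n^2\le k\le n^4$ | $k\ge n^4$ |
|---|---|---|---|
| average, $q=4$ | $\sqrt{k/n}$ | $k^{3/4}/n$ | $k^{3/4}/n$ |
| maximal, $q=\infty$ | $\sqrt{k/n}$ | $k^{3/4}/n$ | $(k/n)^{2/3}$ |

**Theorem 2 (Mean-response certificate).** *Let $n\ge1$. With probability at least $1-\delta$, simultaneously for all $q\in[4,\infty]$ and all posteriors $\rho$,*

$$L(\mu_\rho)\le\widehat L_S(\mu_\rho)+720\,s_q(\rho)\,\Psi_q(n,k_\rho).$$

*Proof.* We may assume $s_q(\rho)<\infty$. Write $X=X(\alpha)$ and $h=\|X\|_4$. A prime denotes evaluation at a second response $\alpha'$. All spectral decompositions are chosen measurably.

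*Step 1: projected samples.* Let $\Lambda_\alpha$ be given by Lemma 1, and put

$$\mathcal K_\alpha=\{H\in\mathbb R^{d\times n}:\|\Lambda_\alpha H\|_{\rm op}\le20\}.$$

This closed convex set contains $0$, and Markov's inequality gives $\mathbb P(Z\notin\mathcal K_\alpha)\le1/8$. Let $Z_\alpha$ be the Frobenius projection of $Z$ onto $\mathcal K_\alpha$.

Fix an integer $r\ge0$. Obtain $N$ from $X$ by setting its $r$ largest singular values to zero. Then

$$\|X-N\|_F\le r^{1/4}h,\qquad\|N\|_{\rm op}\le(r+1)^{-1/4}h,\qquad\|N\|_4\le h.$$

*Step 2: reduction to pairs.* Let $\bar X=\mathbb E_\rho X=X(\mu_\rho)$, $\bar N=\mathbb E_\rho N$ and $V=\mathbb E_\rho[NZ_\alpha]$. We have

$$\|\bar X\|_F^2=\|\bar X-\bar N\|_F^2+2\langle\bar X,\bar N\rangle-\|\bar N\|_F^2,\qquad\|\bar XZ\|_F^2\ge2\langle\bar XZ,V\rangle-\|V\|_F^2 .$$

Therefore

$$\Delta(\mu_\rho)\le\sqrt r\,(\mathbb E_\rho h)^2+\tfrac1n\mathbb E_{\rho\otimes\rho}[2\mathcal E_1-\mathcal E_2],\tag{3}$$

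where

$$\mathcal E_1=n\langle X,N'\rangle-\langle XZ,N'Z_{\alpha'}\rangle,\qquad\mathcal E_2=n\langle N,N'\rangle-\langle NZ_\alpha,N'Z_{\alpha'}\rangle .$$

*Step 3: one pair.* Let $D_1=X^\top N'$ and $D_2=N^\top N'$, so that $\|D_i\|_F\le hh'$. Let $\mathcal G$ be the set of $Z_0\in\mathcal K_\alpha\cap\mathcal K_{\alpha'}$ such that, for $i=1,2$,

$$\big(n\operatorname{tr}D_i-\langle Z_0,D_iZ_0\rangle\big)^2+\|D_iZ_0\|_F^2+\|D_i^\top Z_0\|_F^2\le36n(hh')^2.\tag{4}$$

The left side has Gaussian mean at most $4n(hh')^2$. Hence the closed set $\mathcal G$ has measure at least $1-\frac28-\frac29>\frac12$. It depends only on $(\alpha,\alpha',r)$.

Let $Z_0$ be a point of $\mathcal G$ nearest to $Z$, and let $\tau=\|Z-Z_0\|_F$. Set

$$H_1=Z-Z_0,\qquad H_2=Z_\alpha-Z_0,\qquad H'=Z_{\alpha'}-Z_0 .$$

Both projections are 1-Lipschitz and fix $Z_0$, so these three matrices have Frobenius norm at most $\tau$. Expanding around $Z_0$ gives

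$$\mathcal E_i=n\operatorname{tr}D_i-\langle Z_0,D_iZ_0\rangle-\langle H_i,D_iZ_0\rangle-\langle D_i^\top Z_0,H'\rangle-\langle H_i,D_iH'\rangle .$$

The last term is at most $\tau h\|N'H'\|_4$ in absolute value. Since $\|\Lambda_{\alpha'}H'\|_{\rm op}\le40$, and $N'$ is an orthogonal projection applied to $X'$, Lemma 1 gives

$$\|N'H'\|_4\le\|X'H'\|_4\le h'(40\sqrt n+7\sqrt\tau).$$

We also have $\|N'H'\|_4\le h'(r+1)^{-1/4}\tau$. Using (4) for the other terms, we obtain

$$|\mathcal E_i|\le hh'\left(6\sqrt n+52\sqrt n\,\tau+7\min\{\tau^{3/2},(r+1)^{-1/4}\tau^2\}\right).\tag{5}$$

*Step 4: change of measure.* By (F3), we can apply (F1) to $\tau^2/4$ with prior $\pi\otimes\pi$ and failure probability $\delta/((r+1)(r+2))$. A union bound shows that, with probability at least $1-\delta$, for all $r$ and $\rho$,

$$\mathbb E_{\rho\otimes\rho}\tau^2\le8k_\rho+4\log\big((r+1)(r+2)\big).$$

Write $k=k_\rho\ge\log2$, $\omega=\omega_q(n,k)$ and $s_q=s_q(\rho)$. Choose $r=0$ if $k\le n^4$, and $r=\lfloor\omega^2\rfloor\le k^{3/2}$ otherwise. In both cases $(r+1)(r+2)\le e^{3k}$, so $\mathbb E_{\rho\otimes\rho}\tau^2\le20k$.

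The first term of (3) is at most $s_q\omega$. By Cauchy–Schwarz, the first two terms of (5) contribute at most

$$s_q\big(18+156\sqrt{20k}\big)/\sqrt n\le720\,s_q\sqrt{k/n}.$$

If $k\le n^4$, Hölder's inequality with exponents $4$ and $4/3$ bounds the remaining contribution by $21s_4(20k)^{3/4}/n\le420s_q\omega$.

If $k>n^4$, we bound the minimum in (5) by a geometric mean:

$$\min\{\tau^{3/2},(r+1)^{-1/4}\tau^2\}\le(r+1)^{1/q-1/4}\tau^{2-2/q}\le\omega^{2/q-1/2}\tau^{2-2/q}.$$

Hölder's inequality with exponent $q$ then bounds the contribution by $420s_q\,\omega^{2/q-1/2}k^{1-1/q}/n$. This equals $420s_q\omega$, because $\omega^{3/2-2/q}=k^{1-1/q}/n$. ∎

**Corollary 3 (Dependence on the horizon).** *On the same event, for all $\rho$,*

$$\Delta(\mu_\rho)\le720\left(1+(d/n)^{1/6}\right)\sqrt{C_\rho k_\rho/n}.$$

*Proof.* We always have $\Delta(\mu_\rho)\le\|\bar X\|_F^2\le\sqrt{d\,C_\rho}$. Combine this with the case $q=4$ and the inequality

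$$\min\{k^{3/4}/n,\sqrt d\}\le(k^{3/4}/n)^{2/3}d^{1/6}=(d/n)^{1/6}\sqrt{k/n}.\qquad∎$$

Up to a constant, the mean therefore satisfies the randomized bound (2) whenever $k_\rho\le n^2$ or $n\ge d$.

## 4 Matching lower bounds

We now show that every regime of Theorem 2 is attained by causal controllers.

**Assumption 4.** The pair $(A,B)$ is stabilizable, $B\ne0$, the weights $Q,R,P$ are positive definite, and $\Sigma_w=I$.

Up to the scale of the noise, this covers the double integrator in Herceg [2026]. Constants in this section and in the appendix depend only on $(A,B,Q,R,P)$ unless stated otherwise.

### 4.1 An overfitted controller with a cheap posterior

Let $g_t$ be the first coordinate of $\bar w_t$, and let $g=(g_0,\dots,g_{T-1})$. We perturb the optimal controller by a causal input $Wg$.

**Lemma 5 (Perturbations of the optimal response).** *Under Assumption 4 there are constants $b,\gamma>0$ with the following property for every $T$. The strictly lower triangular $T\times T$ matrices $W$ affinely parameterize a family of feasible responses, with $W=0$ optimal, such that*

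$$\ell(W,w)=\ell(0,w)+2\langle z,Wg\rangle+\|Wg\|^2,\qquad C(W)^{1/4}\le\gamma T^{1/4}+\|W\|_4 .$$

*Here $z_t$ is a linear function of $\bar w_t,\dots,\bar w_{T-1}$, with $\operatorname{Var}z_t\ge b^2$ and $\operatorname{Cov}z\preceq\gamma^2I$. In particular, $L(W)=L(0)+\|W\|_F^2$.*

The proof is a Riccati completion of squares, given in Appendix A.1.

Take $T=2m$. We identify an $m\times m$ matrix with the $T\times T$ matrix that has it as its lower left block and is zero elsewhere. Let $\mathbf g,\mathbf z\in\mathbb R^{m\times n}$ collect the samples of $(g_0,\dots,g_{m-1})$ and $(z_m,\dots,z_{2m-1})$. These two matrices are independent. For $m\ge n$, the controller

$$\widehat W=-\mathbf z(\mathbf g^\top\mathbf g)^{-1}\mathbf g^\top$$

satisfies $\widehat W\mathbf g=-\mathbf z$. It uses the first half of each training trajectory to anticipate the second half.

By (F4) and Chebyshev's inequality, there is a constant $m_0\ge16$ such that, for $m\ge m_0n$, with probability at least $7/8$,

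$$\begin{gathered}\tfrac12\sqrt m\le\sigma_{\min}(\mathbf g)\le\|\mathbf g\|_{\rm op}\le2\sqrt m,\qquad\|\mathbf z\|_{\rm op}\le2\gamma\sqrt m,\\ \|\mathbf z\|_F^2/n\ge b^2m/2,\qquad|\Delta(0)|\le12\gamma^2\sqrt m .\end{gathered}\tag{6}$$

For the second line we used $\operatorname{Var}(\|\mathbf z\|_F^2/n)\le2\gamma^4m/n$ and $\operatorname{Var}\Delta(0)\le4\gamma^4m/n$.

On this event, $\widehat W$ has rank at most $n$ and operator norm at most $4\gamma$. For $\eta\in[0,1]$, Lemma 5 gives $\widehat L_S(\eta\widehat W)=\widehat L_S(0)-(2\eta-\eta^2)\|\mathbf z\|_F^2/n$. Hence

$$\widehat L_S(\eta\widehat W)\le\widehat L_S(0)-\eta b^2m/2,\qquad\Delta(\eta\widehat W)\ge\eta b^2m/2-12\gamma^2\sqrt m .\tag{7}$$

The matrix $\widehat W$ has order $mn$ free parameters. Nevertheless, it is an average of matrices from a fixed finite set, or *library*, whose log-cardinality can be much smaller.

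**Lemma 6 (Small libraries).** *For each parameter choice below, there is a finite set $\mathcal W$ whose convex hull contains all $m\times m$ matrices of rank at most $n$ and operator norm at most $1$.*

1. *For an integer $1\le r\le n$: $\log|\mathcal W|\le4mr$, and every element has rank at most $r$ and operator norm at most $8n/r$.*
2. *For an integer $1\le J\le\sqrt m$: $\log|\mathcal W|\le9m/J$, and every element has rank at most one and operator norm at most $4nJ$.*

*Proof.* The unit ball of a $D$-dimensional normed space contains a $\frac12$-net $\mathcal N$ with at most $5^D$ points. Iterated approximation writes each point of the ball as $\sum_{i\ge0}2^{-i}x_i$ with $x_i\in\mathcal N$. Thus the ball lies in $2\operatorname{conv}\mathcal N$.

Write the target matrix as $UV^\top$, where $U,V\in\mathbb R^{m\times n}$ have operator norm at most one.

For part 1, split the columns into $l=\lceil n/r\rceil\le2n/r$ groups of size $r$, padding with zeros. Then $UV^\top$ is the average of the $l$ matrices $lU_iV_i^\top$. Take $\mathcal W=\{4l\tilde U\tilde V^\top:\tilde U,\tilde V\in\mathcal N\}$, where $\mathcal N$ is a net of the operator-norm ball of $\mathbb R^{m\times r}$.

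For part 2, use single columns, and split the $m$ coordinates into $J$ blocks of size at most $2m/J$. The block norms of a unit vector sum to at most $\sqrt J$. The Euclidean ball therefore lies in $2\sqrt J\operatorname{conv}\mathcal N$, where $\mathcal N$ is the union of nets of the block balls. Take $\mathcal W=\{4nJ\tilde u\tilde v^\top:\tilde u,\tilde v\in\mathcal N\}$. Then $\log|\mathcal W|\le2\log J+(4m/J)\log5\le9m/J$. ∎

### 4.2 Optimality of the certificate

**Theorem 7 (Lower bounds).** *Under Assumption 4 there are constants $c,k_0,m_0>0$ such that the following hold. In each case the prior is finitely supported and data-independent, and the stated posterior exists with probability at least $3/4$.*

**(a)** *For all $q\in[4,\infty]$, $n\ge1$ and $k\ge k_0$, there are a horizon and a prior for which some $\rho$ satisfies*

$$\mathrm{KL}(\rho\|\pi)\le k,\qquad\Delta(\mu_\rho)\ge c\,s_q(\rho)\Psi_q(n,k).$$

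*For $q=\infty$, the prior can be uniform on at most $e^k$ responses, with $s_\infty(\pi)$ in place of $s_\infty(\rho)$.*

**(b)** *For all $n\ge1$ and even $T\ge2m_0n$, there is a prior for which some $\rho$ satisfies*

$$\Delta(\mu_\rho)\ge c\,(T/n)^{1/6}\sqrt{C_\rho(\mathrm{KL}(\rho\|\pi)+1)/n}.$$

**(c)** *For all $0<q<4$, $n\ge1$ and $K>0$, there are a horizon and a prior for which some $\rho$ satisfies $\mathrm{KL}(\rho\|\pi)\le1$ and $\Delta(\mu_\rho)\ge Ks_q(\rho)$.*

*Proof.* Let $m\ge m_0n$, and scale the libraries of Lemma 6 by $4\gamma$. On the event (6), their convex hulls contain $\widehat W$. After enlarging $m_0$, (7) gives $\Delta(\widehat W)\ge b^2m/4$.

For $q\ge4$, define $k_q(m)$ by $\omega_q(n,k_q(m))=\sqrt m$. We construct a prior and a posterior with mean $\widehat W$ such that

$$\mathrm{KL}(\rho\|\pi)\le18k_q(m),\qquad(\mathbb E_\rho\|W\|_4^q)^{1/q}\le32\gamma m^{1/4}.\tag{8}$$

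Lemma 5 then gives $s_q(\rho)\le(34\gamma)^2\sqrt m$.

*Case $m\le n^4$.* Use Lemma 6(1) with $r=\lceil(n^4/m)^{1/3}\rceil\le n$ and the uniform prior. Every element has $\|W\|_4\le32\gamma nr^{-3/4}\le32\gamma m^{1/4}$. Every posterior has divergence at most $4mr\le8n^{4/3}m^{2/3}=8k_q(m)$.

*Case $m>n^4$ and $q=\infty$.* Use Lemma 6(2) with $J=\lfloor m^{1/4}/n\rfloor$ and the uniform prior. Then $\|W\|_4\le16\gamma m^{1/4}$ and $\log|\mathcal W|\le18nm^{3/4}=18k_\infty(m)$.

*Case $m>n^4$ and $q<\infty$.* Use Lemma 6(1) with $r=1$. Start from the uniform prior and a posterior with mean $\widehat W$. In both distributions, replace a draw $W$ by $W/\varepsilon$ with probability $\varepsilon$, and by $0$ otherwise. The mean is unchanged. By joint convexity of KL and the norm bound of the library,

$$\mathrm{KL}(\rho\|\pi)\le4\varepsilon m,\qquad(\mathbb E_\rho\|W\|_4^q)^{1/q}\le32\gamma n\,\varepsilon^{1/q-1}.\tag{9}$$

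The choice $\varepsilon=(n^4/m)^{q/(4q-4)}$ has $\varepsilon m=k_q(m)$ and $n\varepsilon^{1/q-1}=m^{1/4}$. This proves (8).

*Part (b).* We have $k_4(m)=n^{4/3}m^{2/3}$ for every $m$. By (8), $\sqrt{C_\rho(\mathrm{KL}+1)/n}=O(m^{5/6}n^{1/6})$, whereas the gap is at least $b^2m/4$.

*Part (a).* Appendix A.2 gives a uniform library that attains the term $\sqrt{k/n}$ for all $n$ and $k\ge k_0$. For the other term, choose $m=\lfloor\omega_q(n,k/18)^2\rfloor$, and note that $\omega_q(n,k/18)\ge\omega_q(n,k)/9$.

If $m\ge m_0n$, then (8) gives $\mathrm{KL}\le k$, and $\Delta(\mu_\rho)/s_q(\rho)$ is at least a constant times $\sqrt m$, hence a constant times $\omega_q(n,k)$.

If $m<m_0n$, then $\omega_q(n,k)=O(\sqrt n)$. This implies $\omega_q(n,k)=O(\sqrt{k/n})$ for $k\ge n^2$, and the same holds by definition for $k\le n^2$. In every case, one of the two constructions attains $\Psi_q$ up to a constant.

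*Part (c).* Since $s_q$ is nondecreasing in $q$, assume $2\le q<4$. Use the construction (9) with $\varepsilon=1/(4m)$, and multiply every matrix by $\eta=m^{1/q-3/4}$. Then $\mathrm{KL}\le1$ and $s_q(\rho)=O(n^2\sqrt m)$. By (7), the gap is at least $b^2m^{1/q+1/4}/2-12\gamma^2\sqrt m$. The ratio tends to infinity with $m$. ∎

Part (a) shows that $\Psi_q$ is the optimal rate, and part (b) shows that Corollary 3 is sharp. By part (c), $C_\rho$ is the lowest moment of the sensitivity that can give a dimension-free certificate.

The same effect can mislead a learning algorithm.

**Corollary 8 (Cost of ignoring the mismatch).** *Fix $\delta$ and suppose Assumption 4 holds. There are $c,m_1>0$, with $m_1$ depending also on $\delta$, such that the following holds for $n\ge2$ and $T=2m$ with $m_1n\le m\le n^4$. There is a finite library with uniform prior for which, with probability at least $3/4$:*

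1. *the element with the smallest empirical cost is the optimal controller;*
2. *every minimizer $\rho$ of $\widehat L_S(\mu_\rho)+\mathrm{Comp}(\rho)$ has $L(\mu_\rho)\ge(1+c)\min_\alpha L(\alpha)$.*

The proof is in Appendix A.3. Lecué and Mendelson [2009] showed that empirical minimization over a convex hull can miss the optimal aggregation rate. Here it loses a constant factor on an instance that plain selection solves exactly.

## 5 Gaussian priors and data-driven bounds

The lower bounds use discrete priors and the population sensitivity. Changing either ingredient can restore the square-root rate. We first treat Gaussian priors, which are used in the experiments of Herceg [2026].

**Theorem 9 (Gaussian priors).** *Let $\pi=\mathcal N(\mu_\pi,\Sigma_\pi)$ with $\Sigma_\pi\succ0$. With probability at least $1-\delta$, every posterior, Gaussian or not, satisfies*

$$\Delta(\mu_\rho)\le\sqrt{C_\rho}\left(91\sqrt{k_\rho/n}+8\log(2/\delta)/n\right).$$

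*Proof.* We replace $\rho$ by a posterior with the same mean whose shape comes from a data-independent list.

Let $\pi_0=\mathcal N(0,\Sigma_\pi)$ and $\dot X(\beta)=X(\beta)-X(0)$. For each integer $j\ge1$, let $\nu_j$ minimize $\mathbb E_\nu\|\dot X(\beta)\|_4^4$ over centered laws $\nu$ with $\mathrm{KL}(\nu\|\pi_0)\le j$. Call the minimum $a_j$. It is attained because the KL ball is weakly compact with bounded second moments, and the objective is lower semicontinuous. Set $D_j=\mathbb E_{\nu_j}[\dot X^\top\dot X]$, so that $\|D_j\|_F\le\sqrt{a_j}$.

Put $t_j=\log(2j(j+1)/\delta)$. By (F2), with probability at least $1-\delta/2$, for all $j$,

$$\operatorname{tr}\big(D_j(ZZ^\top/n-I)\big)\le2\sqrt{a_j}\big(\sqrt{t_j/n}+t_j/n\big).\tag{10}$$

We also impose (2) at level $\delta/2$.

Given $\rho$ with $C_\rho<\infty$, let $\rho_0$ be the law of $\alpha-\mu_\rho$. Since the prior is Gaussian,

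$$\mathrm{KL}(\rho\|\pi)=\tfrac12\|\Sigma_\pi^{-1/2}(\mu_\rho-\mu_\pi)\|^2+\mathrm{KL}(\rho_0\|\pi_0).$$

Take $j=\lfloor\mathrm{KL}(\rho\|\pi)\rfloor+1$. Then $\rho_0$ is feasible in the definition of $a_j$. Since $\|X(\mu_\rho)\|_4\le C_\rho^{1/4}$, Minkowski's inequality gives $a_j^{1/4}\le2C_\rho^{1/4}$.

Let $\tilde\rho$ be the law of $\mu_\rho+\beta$ with $\beta\sim\nu_j$. Then $C_{\tilde\rho}\le81C_\rho$ and $\mathrm{KL}(\tilde\rho\|\pi)\le2\,\mathrm{KL}(\rho\|\pi)+1$. In particular, $\mathrm{KL}(\tilde\rho\|\pi)+\log(4/\delta)\le4k_\rho$. Since $\nu_j$ is centered,

$$\Delta(\mu_\rho)=\mathbb E_{\tilde\rho}\Delta(\alpha)+\operatorname{tr}\big(D_j(ZZ^\top/n-I)\big).$$

By (2), the first term is at most $51\sqrt{C_\rho k_\rho/n}$. For the second, $j\le\frac32k_\rho$ and $\log(j(j+1))\le2\sqrt j$. These give $t_j\le4k_\rho$ and $t_j\le\log(2/\delta)+3\sqrt{k_\rho}$. Hence (10) is at most $8\sqrt{C_\rho}\,\big(5\sqrt{k_\rho/n}+\log(2/\delta)/n\big)$. ∎

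Next, suppose a bound $\Sigma_w\preceq\overline\Sigma$ is known. The explicit covariance radius in Herceg [2026] assumes this with $\overline\Sigma=\bar\sigma_w^2I$. Substituting $\overline\Sigma$ in the sensitivity makes Theorems 2 and 9 computable, but their constants are large. A partly empirical sensitivity gives small constants for every prior.

Let $\widehat\Sigma_w=\frac1n\sum_iw_iw_i^\top$, and define

$$\overline\Gamma_\rho=\mathbb E_\rho[M\overline\Sigma M^\top],\qquad\widehat\Gamma_\rho=\mathbb E_\rho[M\widehat\Sigma_wM^\top],\qquad V_\rho=\tfrac13\operatorname{tr}\big(\overline\Gamma_\rho^2\big)+\tfrac23\operatorname{tr}\big(\overline\Gamma_\rho\widehat\Gamma_\rho\big).$$

**Proposition 10 (Data-driven certificate).** *Fix any prior, $n\ge1$ and $\lambda>0$. With probability at least $1-\delta$, all posteriors with a finite second moment satisfy*

$$L(\mu_\rho)\le\widehat L_S(\mu_\rho)+\lambda V_\rho+\frac{2\,\mathrm{KL}(\rho\|\pi)+\log(1/\delta)}{\lambda n}.$$

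*Proof.* We use the scalar inequality $e^{y-y^2/6}\le1+y+y^2/3$ of Delyon [2009]. It holds for all real $y$, because $\log(1+y+y^2/3)-y+y^2/6$ vanishes at $0$ and has derivative $y^3/(9+9y+3y^2)$. For $\xi\sim\mathcal N(0,1)$ and real $x$, taking $y=2x$ yields

$$\mathbb E\exp\left(x(1-\xi^2)-\tfrac13x^2-\tfrac23x^2\xi^2\right)=e^{x-x^2/3}\left(1+2x+\tfrac43x^2\right)^{-1/2}\le1.$$

Let $D$ be the symmetric part of $X^\top X'$. Diagonalizing $\lambda D$ shows that $\mathbb Ee^f\le1$ for

$$f=\lambda\big(n\operatorname{tr}D-\langle Z,DZ\rangle\big)-\lambda^2\left(\tfrac n3\|D\|_F^2+\tfrac23\|DZ\|_F^2\right).$$

Apply (F1) with prior $\pi\otimes\pi$. Under $\rho\otimes\rho$, the first term averages to $\lambda n\Delta(\mu_\rho)$. Put $\Gamma_\rho=\mathbb E_\rho[XX^\top]$. Convexity and symmetry in $(\alpha,\alpha')$ give

$$\mathbb E\|D\|_F^2\le\mathbb E\|X^\top X'\|_F^2=\operatorname{tr}(\Gamma_\rho^2),\qquad\mathbb E\|DZ\|_F^2\le\mathbb E\|X^\top X'Z\|_F^2=n\operatorname{tr}(\Gamma_\rho\widehat\Gamma_\rho).$$

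Since $0\preceq\Gamma_\rho\preceq\overline\Gamma_\rho$, the subtracted term averages to at most $\lambda^2nV_\rho$. ∎

The coefficient $V_\rho$ has a closed form, since

$$\overline\Gamma_\rho=M(\mu_\rho)\overline\Sigma M(\mu_\rho)^\top+\sum_{i,j}(\Sigma_\rho)_{ij}M_i\overline\Sigma M_j^\top,$$

and likewise for $\widehat\Gamma_\rho$. A union bound allows $\lambda$ to be tuned over a grid. For a fixed posterior and $\overline\Sigma=\Sigma_w$, we have $\mathbb E_SV_\rho=\|\Gamma_\rho\|_F^2\le C_\rho$. The bound is then on the scale of the complexity term in (1), with neither a mismatch term nor a covariance radius.

## 6 Conclusion

Sensitivity and KL divergence suffice to certify the mean closed-loop response. The optimal certificate has the order of the randomized one up to $\mathrm{KL}\asymp n^2$. Beyond that point it grows like $\sqrt{C_\rho}\,\mathrm{KL}^{3/4}/n$. The curvature mismatch therefore reflects real overfitting for general priors, while for Gaussian priors it can be absorbed into a constant factor once $n\ge\log(2/\delta)$.

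The constants in Theorems 2 and 9 are not optimized, and Proposition 10 has not been evaluated numerically. The lower bounds are worst-case over priors. Whether Theorem 9 extends to log-concave priors is left open.

## A Extended proofs

### A.1 Proof of Lemma 5

Run the Riccati recursion from $P_T=P$:

$$\tilde R_t=R+B^\top P_{t+1}B,\qquad K_t=-\tilde R_t^{-1}B^\top P_{t+1}A,\qquad A_t=A+BK_t,$$

$$P_t=Q+K_t^\top RK_t+A_t^\top P_{t+1}A_t .$$

The feedback $K_t$ is optimal under white noise. Uniformly in $t$ and $T$, we have $p_-I\preceq P_t\preceq p_+I$. Here $p_-$ is the smallest eigenvalue among $Q$ and $P$, and $p_+$ comes from comparison with a fixed stabilizing gain.

It follows that the gains $K_t$ are bounded and that $A_t^\top P_{t+1}A_t\preceq(1-p_-/p_+)P_t$. Products of consecutive $A_t$ therefore decay geometrically. The optimal weighted response $M_\star$ thus satisfies $\|M_\star\|_{\rm op}\le\gamma_0$ for a constant $\gamma_0$ independent of $T$.

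Fix $e$ with $Be\ne0$, and apply the input

$$\bar u_t=K_t\bar x_t+e\,v_t/(e^\top\tilde R_te)^{1/2},\qquad v\in\mathbb R^T .$$

The weighted trajectory has the form $M_\star w+Fv$. Completing squares at each step gives

$$\|M_\star w+Fv\|^2=\bar x_0^\top P_0\bar x_0+\sum_{t=0}^{T-1}\left[v_t^2+2\bar w_t^\top P_{t+1}(A\bar x_t+B\bar u_t)+\bar w_t^\top P_{t+1}\bar w_t\right].$$

Setting $w=0$ shows that $F^\top F=I$.

Let $z=F^\top M_\star w$, so that $\operatorname{Cov}z\preceq\gamma_0^2I$. Comparing the terms that are bilinear in $(v,w)$ shows that $z_t$ equals $\bar w_t^\top P_{t+1}Be/(e^\top\tilde R_te)^{1/2}$ plus a linear function of later disturbances. Hence

$$\operatorname{Var}z_t\ge\frac{p_-^2\|Be\|^2}{e^\top Re+p_+\|Be\|^2}=:b^2 .$$

For strictly lower triangular $W$, the choice $v=Wg$ is causal and gives the stated loss. Since $F$ is an isometry and $w\mapsto g$ selects coordinates, $C(W)^{1/4}\le\gamma_0d^{1/4}+\|W\|_4$. We may therefore take $\gamma=\gamma_0(2n_x)^{1/4}$. Finally, $z_t$ is independent of $(Wg)_t$, which gives the formula for $L(W)$. ∎

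### A.2 The square-root term in Theorem 7(a)

Let $m=\lfloor k\rfloor$, and take the uniform prior on the $2^m\le e^k$ diagonal sign matrices in the lower left block. Lemma 5 gives $s_\infty(\pi)=O(\sqrt m)$.

Write $\mathbf g_t$ and $\mathbf z_t$ for the rows of $\mathbf g$ and $\mathbf z$. Let $\rho$ be the point mass at the matrix $W$ with diagonal entries $-\operatorname{sign}\langle\mathbf z_t,\mathbf g_t\rangle$. By Lemma 5,

$$\Delta(W)=\Delta(0)+\left(m-\tfrac1n\|\mathbf g\|_F^2\right)+2\zeta,\qquad\zeta=\tfrac1n\sum_t|\langle\mathbf z_t,\mathbf g_t\rangle| .$$

The first two terms are centered, with variance $O(m/n)$. Independence of $\mathbf g$ and $\mathbf z$, together with $\mathbb E\|\mathbf g_t\|\ge\sqrt{2n/\pi}$, gives $\mathbb E\zeta\ge0.6\,bm/\sqrt n$.

The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, applied in whitened coordinates, gives

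$$\operatorname{Var}\zeta\le n^{-2}\,\mathbb E\big(\|\mathbf z\|_F^2+\gamma^2\|\mathbf g\|_F^2\big)\le2\gamma^2m/n .$$

For $k\ge k_0$, Chebyshev's inequality now yields $\Delta(W)\ge bm/\sqrt n$ with probability at least $3/4$. This is at least a constant times $s_\infty(\pi)\sqrt{k/n}$. ∎

### A.3 Proof of Corollary 8

Let $\mathcal W$ be the scaled library from the case $m\le n^4$ of Theorem 7. Its elements have nuclear norm at most $32\gamma n$. Let $W_1$ have entries $(W_1)_{t,t-1}=b/2$ for $1\le t<m$, and zeros elsewhere. We use the library $\{0\}\cup(W_1+\mathcal W)$.

All sensitivities are $O(m)$, and the log-cardinality is $O(n^{4/3}m^{2/3})$. Hence, uniformly in $\rho$,

$$0\le\mathrm{Comp}(\rho)=O_\delta\big(m(n/m)^{1/6}\big).$$

With probability at least $3/4$, three events hold together:

- the event (6);
- $|\Delta(\pm W_1)|=O(\sqrt m)$, by Chebyshev's inequality;
- every library element has gap at most $O(m(n/m)^{1/6})$, by (2) applied to point masses.

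Every mean response has the form $\eta(W_1+W)$ with $\eta\in[0,1]$ and $W\in\operatorname{conv}\mathcal W$. The matrices $W_1$ and $W$ occupy disjoint rows, so their effects on the loss add. In particular,

$$L(\eta(W_1+W))\ge L(0)+\eta^2b^2(m-1)/4.\tag{11}$$

For large $m_1$, the excess in (11) at $\eta=1$ exceeds the gap bounds above. Every nonzero library element therefore has larger empirical cost than $0$. This proves the first claim.

For the second claim, (7) gives

$$\widehat L_S(W_1+\widehat W)-\widehat L_S(0)\le b^2m/4+O(\sqrt m)-b^2m/2\le-b^2m/5 .$$

Take $m_1$ large enough that $\mathrm{Comp}(\rho)\le b^2m/10$ for all $\rho$. The mean $\eta(W_1+W)$ of any minimizer then has empirical cost at most $\widehat L_S(0)-b^2m/10$.

It remains to bound $\eta$ from below. The empirical mean of $\langle z,W_1g\rangle$ equals $(\Delta(-W_1)-\Delta(W_1))/4=O(\sqrt m)$. By (6) and the nuclear-norm bound, $|\langle\mathbf z,W\mathbf g\rangle|\le128\gamma^2nm$. Dropping the nonnegative quadratic term in Lemma 5 gives, for large $m_1$,

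$$\widehat L_S(\eta(W_1+W))\ge\widehat L_S(0)-257\gamma^2m\,\eta .$$

Thus $\eta\ge b^2/(2570\gamma^2)$. Since $L(0)\le\gamma_0^2d=O(m)$, inequality (11) proves the second claim. ∎
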